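# Exact Regret Constants for High-Dimensional Online Assortment Optimization with Independent Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far regret guarantees can be improved for online assortment optimization under a sparse contextual multinomial logit model. In particular, we ask whether features missed by a selection step can be recycled to lower the regret, as proposed by Wang, Wei, and Yao. We fix the number of candidate products $N$ and the capacity $K<N$, and we assume that the $d$ features are i.i.d. given observed side information. We determine the optimal regret, including its leading constant, in two regimes. First, suppose that the feature distribution and the $s$ nonzero coefficient values are fixed and known, and that the horizon $T$ is proportional to $\log d$. Then the optimal regret divided by $\log d$ converges to the value of an explicit planning problem. Second, suppose that the features are standard Gaussian, all rewards equal one, and the coefficient vector is unknown, $s$-sparse, and bounded in norm. If $d/s\to\infty$ and $s\log(d/s)=o(T)$, then the minimax regret is
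$$(1+o(1))\,\frac{e_{N,K}}{K+1}\sqrt{2sT\log(d/s)},$$
where $e_{N,K}$ is the expected average of the $K$ largest of $N$ independent standard normal variables. Both lower bounds hold for all policies, and both are matched by policies that ignore unselected features when choosing assortments. In these regimes, therefore, no form of recycling improves the leading term.

*Key words*: Online assortment optimization, multinomial logit model, sparsity, regret lower bound, feature selection, random projection.

## 1. Introduction

An online platform may record millions of features about each user and product, of which only a few affect what the user buys. Finding those few takes data, and the platform has to keep offering assortments while the data accumulate. During this period, some relevant features have not yet been identified. The platform must decide what to do with the many features that are still in doubt.

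Wang et al. (2019) propose to recycle them. Their Lasso-RP-MNL algorithm keeps the features selected by a thresholded Lasso, compresses the others by random projection, and fits a multinomial logit (MNL) model to both groups. They state regret bounds of $\tilde{\mathcal O}(T^{2/3}\log d)$ in a data-poor regime and $\tilde{\mathcal O}(\sqrt T\log d)$ in a data-rich regime, and they credit the first bound to recycling. Random projection is only one way to use unselected features. A policy could also learn the projection, or average over all sparse models. This raises two questions. How much can the best possible form of recycling gain? And what is the smallest achievable cost of dimension?

Bounds that hold up to constants cannot rule out that recycling halves the regret. We therefore determine the leading constants. We do so for features that are independent given side information, a class that contains the Gaussian design of the experiments in §5.2 of Wang et al. (2019). The number of candidates $N$ and the capacity $K$ are fixed throughout.

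Our first result concerns an arbitrary policy when $d$ is much larger than $T$ and the significant features are placed at random (Theorem 1). At each time, the policy performs almost exactly like a rule that looks only at a subset of the significant features. This subset nearly maximizes the log-likelihood after a charge of about $\log d$ per feature. The difficulty is that the policy sees all current features before it chooses an assortment, so it can bias the data on any feature that it suspects. We show that this bias is negligible until the feature has appreciable posterior probability.

Our second result gives the exact coefficient of $\log d$ in the optimal regret (Theorem 2). It assumes that the nonzero coefficient values and the feature distribution are fixed and known, and that $T$ is proportional to $\log d$. The coefficient is the value of a planning problem that decides which features to identify, in what order, and with which assortments. It is positive whenever the features have any value beyond the side information. This holds for bounded features as well, so the factor $\log d$ cannot be removed.

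Our third result allows unknown coefficients and growing sparsity (Theorem 3). For standard Gaussian features and unit rewards, the minimax regret is asymptotic to $\frac{e_{N,K}}{K+1}\sqrt{2sT\log(d/s)}$ whenever $d/s\to\infty$ and $s\log(d/s)=o(T)$. It is attained by a screening algorithm that takes linear time per user and uses no projection, confidence bonus, or random assortments.

## 2. Related Literature

Our work belongs to the literature on dynamic assortment optimization under the MNL model. Agrawal et al. (2019) treat products without features. Chen et al. (2020) and Lee and Oh (2024) study linear utilities, with regret polynomial in $d$. Zhang and Luo (2024) allow general classes of value functions. For high-dimensional data, Wang et al. (2019) and Miao and Chao (2022) use random projection. These papers study rates. They allow more general feature distributions than we do, and our upper bounds do not replace theirs in that generality.

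The closest lower bounds come from sparse linear bandits. Hao et al. (2020) and Jang et al. (2022) show that $T^{2/3}$ is the right data-poor rate for worst-case action sets. For stochastic contexts, Li et al. (2021) prove lower bounds of order $\sqrt{T\log d}$ without a margin condition and $\log d+\log T$ with one. Ren and Zhou (2024) obtain rates that are tight up to logarithms. Liu and Song (2025) obtain the exact order $s(\log d+\log T)$ after an initial period. None of these results identifies a leading constant. Singhvi et al. (2026) compute exact Bayes regret in Gaussian linear bandits, but for a dense Gaussian prior and a horizon proportional to $d$. We know of no earlier exact constant for the cost of an unknown support, as $d\to\infty$, in a contextual bandit or assortment problem.

Exact constants are known for sparse estimation from passively collected data. The quantity $2s\log(d/s)$ goes back to Donoho et al. (1992). Scarlett and Cevher (2017) give mutual-information thresholds for support recovery, and we borrow their likelihood-ratio tests for the upper bound in Theorem 2. Reeves et al. (2019) and Niles-Weed and Zadik (2020) establish all-or-nothing transitions, below which a sparse vector cannot be estimated even partially. Theorem 1 is a counterpart for adaptive decisions and unequal coefficients. It also resembles the result of Bandemer et al. (2015) on interfering random codes.

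Finally, several of our tools have earlier sources. Lemma 1 reflects the principle that a selection among few alternatives creates little bias (Russo and Zou 2016). The third statement of Lemma 2 is a sequential form of soft covering (Han and Verdú 1993). Our planning problem is analogous to that of Graves and Lai (1997), with $\log d$ in place of $\log T$. Our algorithm combines marginal screening (Fan and Lv 2008) with the observation of Brillinger (1983) that linear statistics recover the coefficient direction under a Gaussian design.

## 3. Problem Statement and Preliminaries

Fix integers $N>K\ge1$, and let $\mathcal A$ be the collection of subsets of $[N]=\{1,\dots,N\}$ with at most $K$ elements. At time $t=1,\dots,T$, the decision-maker observes feature vectors $x_{t,1},\dots,x_{t,N}\in\mathbb R^d$ and side information $\omega_t$, which includes the rewards $r_{t,i}\in[0,1]$. The decision-maker then offers an assortment $A_t\in\mathcal A$.

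Product $i$ has utility $y_i=x_{t,i}^\top\beta$, and the no-purchase option has utility $y_0=0$ and reward zero. The user chooses $c_t=i\in A_t\cup\{0\}$ with probability proportional to $e^{y_i}$. Writing $\mathcal R_t(A)$ for the expected reward of $A$ at time $t$, we define
$$\mathrm{Regret}(T)=\mathbb E\sum_{t=1}^T\Big[\max_{A\in\mathcal A}\mathcal R_t(A)-\mathcal R_t(A_t)\Big],\qquad \mathrm{Regret}^*(T,\Theta)=\inf_{\text{policies}}\ \sup_{\beta\in\Theta}\mathrm{Regret}(T).$$
Policies may be randomized, may use all past and current features, and face no computational limit.

We call $\xi_{t,j}=(x_{t,1,j},\dots,x_{t,N,j})\in\mathbb R^N$ *column* $j$, and we call this column *significant* if $\beta_j\ne0$.

**Assumption A.1 (Conditionally independent features):** Users are i.i.d. Given $\omega_t$, the columns $\xi_{t,1},\dots,\xi_{t,d}$ are i.i.d. with a law $Q_{\omega_t}$ on $\mathbb R^N$. The law of $\omega_t$ and the kernel $Q$ are known and do not depend on $d$.

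No moment condition is needed, and the entries within a column may be dependent. The next assumption is a special case, used only in §4.3.

**Assumption A.2 (Gaussian features and unit rewards):** All entries $x_{t,i,j}$ are independent $N(0,1)$ variables, all rewards equal one, and there is no other side information.

Let $b=(b_1,\dots,b_s)$ list the nonzero coefficients. We describe a generic user by $(\omega,\zeta)$, where $\zeta=(\zeta_1,\dots,\zeta_s)$ holds the significant columns. Let $p(c\mid A,\zeta)$ be the MNL probability under the utilities $\sum_l b_l\zeta_l$. For $D\subseteq[s]$, let $p_D(c\mid A,\omega,\zeta_D)$ be obtained by integrating the columns outside $D$ against $Q_\omega$. Because $z\log^2z\le1$ on $(0,1]$, every fixed $A$ satisfies
$$\mathbb E\sum_c p(c\mid A,\zeta)\log^2p_D(c\mid A,\omega,\zeta_D)=\mathbb E\sum_c p_D\log^2p_D\le K+1.\tag{1}$$

A *rule using* $D$ is a conditional distribution $\mu(A\mid\omega,\zeta_D)$. A rule using $\emptyset$ is *blind*. We write $\mathbb E_\mu$ for expectation over a generic user, $A\sim\mu$, and $c\sim p(\cdot\mid A,\zeta)$. Let $\Delta(\mu)\in[0,1]$ be the expected single-period regret of $\mu$, and let
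$$I_\mu(D,V)=\mathbb E_\mu\log\frac{p_D(c\mid A,\omega,\zeta_D)}{p_V(c\mid A,\omega,\zeta_V)}.$$
This is the evidence per user in favor of the feature set $D$ over the feature set $V$. It is finite by Eq. (1). For a function $g(A,\omega,\zeta)$, we put $\|g\|^2=\sum_{A\in\mathcal A}\mathbb E\,g(A,\omega,\zeta)^2$. Norms of vectors are Euclidean unless marked otherwise.

## 4. The Value of Unselected Features

In §4.1, we show that no policy can exploit a feature before there is enough evidence to identify it. In §4.2, we use this fact to find the coefficient of $\log d$. In §4.3, we present the screening algorithm and establish the minimax constant.

### 4.1. Unidentified Features and Assortment Decisions

Let $n=\lfloor d/s\rfloor$, and fix $s$ disjoint blocks of $n$ columns. Draw $J_l$ uniformly from block $l$, independently over $l$. Set $\beta_{J_l}=b_l$, with all other coefficients zero, and write $\zeta_t=(\xi_{t,J_1},\dots,\xi_{t,J_s})$. All probabilities in this subsection include the draw of $J$.

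Let $\mathcal F_t$ be generated by the policy's random seed and all observations through time $t$, and let $\mathcal G_t=\mathcal F_t\vee\sigma(J)$. For a tuple $j$ with one column from each block, write $\xi_{t,j}=(\xi_{t,j_1},\dots,\xi_{t,j_s})$. We compare two likelihoods:
$$L_t(D)=\prod_{u\le t}p_D(c_u\mid A_u,\omega_u,\zeta_{u,D}),\qquad \bar L_t(D)=\frac1{n^{s-|D|}}\sum_{j:\,j_D=J_D}\ \prod_{u\le t}p(c_u\mid A_u,\xi_{u,j}).$$
The first treats the significant features outside $D$ as noise. The second recycles every other column by averaging over all positions that those features could occupy.

For $l\notin D$, the posterior probability of the true value of $J_l$, given $\mathcal F_t$ and $J_D$, is
$$q_t(l\mid D)=\frac{\bar L_t(D\cup\{l\})}{n\,\bar L_t(D)}.\tag{2}$$
For a level $\eta\in(0,1)$, let $\sigma_{D,l}$ be the first $t\ge0$ with $q_t(l\mid D)\ge\eta$, and let $\sigma_D=\min_{l\notin D}\sigma_{D,l}$. A minimum over the empty set is $\infty$.

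**LEMMA 1.** *Under Assumption A.1, suppose that $\mathbb E[g(A,\omega,\zeta)\mid\omega,\zeta_D]=0$ for every fixed $A$. Then every policy satisfies*
$$\mathbb E\Big[\mathbb 1(\sigma_D\ge t)\,\big|\mathbb E[g(A_t,\omega_t,\zeta_t)\mid\mathcal G_{t-1}]\big|\Big]\le\sqrt{(s-|D|)\eta}\;\|g\|.$$

Thus, until time $\sigma_D$, the assortment is almost independent of the significant columns outside $D$, even though the policy sees them. The next lemma shows that the two likelihoods stay comparable over the same period. It also shows that an identified feature is rarely lost.

**LEMMA 2.** *Under Assumption A.1, the following hold for every policy, $R>1$, $D\subseteq[s]$, and $l\notin D$.*

1. *$\mathbb P(\exists t:\bar L_t(D)\le L_t(D)/R)\le1/R$. This remains true if $p_D$ is replaced in $L_t(D)$ by any choice model that depends only on $(A,\omega,\zeta_D)$.*
2. *$\mathbb P(\exists t\ge\sigma_{D,l}:q_t(l\mid D)\le\eta/R)\le1/R$.*
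3. *$\mathbb P(\exists t\le T\wedge\sigma_D:\bar L_t(D)\ge R\,L_t(D))\le1/R+\sqrt{s\eta T|\mathcal A|(K+1)}$.*

Together, these lemmas describe what an arbitrary policy can achieve.

**THEOREM 1.** *Under Assumption A.1, let $T\ge2$ and $n>T^3$. For every policy, there are $\mathcal G_t$-measurable sets $\emptyset=D_0\subseteq D_1\subseteq\dots\subseteq D_T\subseteq[s]$ and $\mathcal G_{t-1}$-measurable rules $\mu_t$ using $D_{t-1}$ with the following properties. The constant $C$ depends only on $s,N,K$.*

1. *For every $g$ and $t$,*
$$\mathbb E\,\big|\mathbb E[g(A_t,\omega_t,\zeta_t)\mid\mathcal G_{t-1}]-\mathbb E_{\mu_t}g\big|\le CT^{-3/2}\|g\|.$$
2. *With probability at least $1-C/T$, for all $t\le T$ and $V\subseteq[s]$,*
$$\log L_t(D_t)-|D_t|\log n\ \ge\ \log L_t(V)-|V|\log n-(4s+2)\log T.$$

Take $g$ to be the single-period regret in the first statement. Over the whole horizon, the policy then differs by only $\mathcal O(T^{-1/2})$ in expected reward from rules that ignore everything outside $D_{t-1}$. By the second statement, each feature in $D_t$ must be supported by about $\log n$ units of evidence. The theorem applies to every projection of the unselected features, whether random or learned and whatever its dimension.

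### 4.2. The Coefficient of $\log d$

Theorem 1 suggests dividing time into phases according to the features in use. A *plan* consists of sets $\emptyset=E_1\subsetneq\dots\subsetneq E_m\subseteq[s]$, rules $\nu_k$ using $E_k$, and durations $\tau_k\ge0$ measured in units of $\log d$ users. Define
$$\begin{aligned}\Gamma(\tau)=\inf_{\text{plans}}\ &\sum_{k=1}^m\tau_k\Delta(\nu_k)\\ \text{s.t. }\ &\sum_{k=1}^m\tau_k\ge\tau,\qquad\sum_{i<k}\tau_i\,I_{\nu_i}(E_k,V)\ge|E_k\setminus V|\quad\text{for all }k\text{ and }V\subseteq E_k.\end{aligned}\tag{3}$$
This problem does not involve $d$. Let $\Theta_b$ be the set of vectors whose nonzero entries are $b_1,\dots,b_s$, in arbitrary positions.

**THEOREM 2.** *Under Assumption A.1, fix $s$ and $b$. If $d\to\infty$ and $T/\log d\to\tau\in(0,\infty)$, then*
$$\frac{\mathrm{Regret}^*(T,\Theta_b)}{\log d}\longrightarrow\Gamma(\tau).$$
*This limit is approached arbitrarily closely by policies whose assortments depend on the current features only through previously selected columns. With probability tending to one, these policies select no insignificant column.*

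Regret is nondecreasing in $T$, so the lower bound also applies to all longer horizons. To make it explicit, let $\Delta_0$ be the smallest single-period regret of a blind rule. For a blind rule $\nu$, write $I(\nu)=I_\nu([s],\emptyset)$. This is the mutual information between the choice and the significant features, given $A$ and $\omega$.

**COROLLARY 1.** *For every $b$, we have $\Gamma(\tau)\ge\Delta_0\min\{\tau,1/\log(K+1)\}$. If $b_1=\dots=b_s$, then*
$$\Gamma(\tau)=\min\Big\{\tau\Delta_0,\ \ s\inf_{\nu\text{ blind},\ I(\nu)>0}\frac{\Delta(\nu)}{I(\nu)}\Big\}.$$

With equal coefficients, the decision-maker should either forgo the features or identify all of them at once. The right exploration rule minimizes regret per unit of information, as in the capacity per unit cost of Verdú (1990). Offering uniformly random assortments is only one candidate in this minimization.

### 4.3. The Screen-Rank Algorithm and the Minimax Constant

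We now turn to unknown coefficients under Assumption A.2. Fix $B>0$, and let $\Theta(s,B)=\{\beta:\|\beta\|_0\le s,\ \|\beta\|\le B\}$. Let $Z_{(1)}\ge\dots\ge Z_{(N)}$ be the order statistics of $N$ independent standard normal variables, and put $e_{N,K}=K^{-1}\sum_{k\le K}\mathbb EZ_{(k)}>0$. A subscript $S$ on a vector sets its coordinates outside $S$ to zero.

---

**Algorithm: Screen-Rank**

**Require:** $s$ and $T$. Set $\ell=\log(d/s)$, $h=T^{1/2}\ell^{1/4}$, $U_0=0\in\mathbb R^d$, $G_0=0$, and $S_0=\emptyset$.

**for** $t=1,\dots,T$ **do**

1. If no weights have been stored, offer $A_t=\{1,\dots,K\}$. Otherwise, with stored weights $\theta$, offer the $K$ products with the largest values of $x_{t,i}^\top\theta_{S_{t-1}}$.
2. Observe $c_t$, and set $a_{t,i}=\mathbb 1(c_t=i)-1/(K+1)$ for $i\in A_t$.
3. Update $U_t=U_{t-1}+\sum_{i\in A_t}a_{t,i}x_{t,i}$ and $G_t=G_{t-1}+\sum_{i\in A_t}a_{t,i}^2$.
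4. Update $S_t=S_{t-1}\cup\{j:|U_{t,j}|\ge\sqrt{2\ell G_t}+h\}$.
5. If no weights have been stored and $\|U_{t,S_t}\|\ge h\sqrt s$, store $\theta=U_t$.

**end for**

---

The algorithm takes $\mathcal O(Nd)$ arithmetic operations per user. It continues to test the unselected columns, but never uses them to rank products. Each unselected column is therefore independent of the current assortment, so the samples collected while exploiting remain valid for screening.

**THEOREM 3.** *Under Assumption A.2, fix $N$, $K$, and $B$. If $d/s\to\infty$ and $s\log(d/s)/T\to0$, then*
$$\mathrm{Regret}^*(T,\Theta(s,B))=(1+o(1))\,\frac{e_{N,K}}{K+1}\sqrt{2sT\log(d/s)}.$$
*Screen-Rank attains this value and selects $o(s)$ insignificant columns in expectation.*

The theorem needs no minimum signal strength, and $T$ may be smaller or larger than $d$. One formula thus covers both the data-poor and the data-rich regime. In the hardest instances, all $s$ coefficients lie just below the level detectable by time $T$. On those instances, no policy improves to first order on offering the same $K$ products to every user.

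## 5. Conclusion

We determined the leading term of the optimal regret in two regimes of high-dimensional assortment optimization with independent features. In both, selecting features and ignoring the rest is optimal to first order. Any gain from recycling is of lower order, although such gains may still be visible at moderate $d$.

The results also indicate where recycling can matter. Assumption A.1 allows the columns to share a common factor through $\omega_t$. Our lower bounds remain valid when that factor is hidden, whereas the policy in Theorem 2 observes it. In the setting of that theorem, then, recycling can do no better to first order than revealing the common factor.

Several questions remain open. The policy in Theorem 2 knows the coefficient values and searches over $\mathcal O(d^s)$ tuples. Theorem 3 removes both restrictions, but only for Gaussian features and unit rewards. We have not treated general correlation among the features or a growing number of candidates.

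# Electronic Companion

## EC.1. Proof of Lemma 1

We start with a second-moment bound.

**LEMMA EC.1.** *Let $w_j$ be deterministic real weights on tuples $j$ that share the same $j_D$. Suppose that $\sum_j|w_j|\le a$, and that $\sum_{j:j_l=i}|w_j|\le a'$ for every $l\notin D$ and every column $i$. For $g$ as in Lemma 1,*
$$\mathbb E\max_{A\in\mathcal A}\Big(\sum_jw_j\,g(A,\omega_t,\xi_{t,j})\Big)^2\le(s-|D|)\,aa'\,\|g\|^2.$$

*Proof.* Bound the maximum by the sum over $A$, and expand each square. Suppose that $j_l\ne j'_l$ for all $l\notin D$. Then the two corresponding factors are independent and centered given $(\omega_t,\xi_{t,j_D})$, so their product has mean zero. For any other pair, the mean of the product is at most $\mathbb Eg(A,\omega,\zeta)^2$ in absolute value. The total weight of these other pairs is at most
$$\sum_{l\notin D}\sum_i\Big(\sum_{j:j_l=i}|w_j|\Big)^2\le(s-|D|)aa'.\qquad\square$$

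To prove Lemma 1, let $W=\mathbb 1(\sigma_D\ge t)\,\mathrm{sign}\,\mathbb E[g(A_t,\omega_t,\zeta_t)\mid\mathcal G_{t-1}]$. The quantity to be bounded equals $\mathbb E[Wg(A_t,\omega_t,\zeta_t)]$.

Condition on $\mathcal F_{t-1}$ and $J_D$, so that $W$ becomes a function $W(J)$. The features and side information at time $t$ are independent of $J$, and they determine $A_t$. The conditional expectation is therefore
$$\mathbb E\sum_jw_j\,g(A_t,\omega_t,\xi_{t,j}),\qquad w_j=W(j)\,\mathbb P(J=j\mid\mathcal F_{t-1},J_D).$$
Clearly $\sum_j|w_j|\le1$. If the posterior probability of $\{J_l=i\}$ is at least $\eta$, then $W(j)=0$ for every $j$ with $j_l=i$. Hence $\sum_{j:j_l=i}|w_j|\le\eta$ in all cases. Lemma EC.1 and the Cauchy–Schwarz inequality complete the proof. $\square$

## EC.2. Proof of Lemma 2

*Statements 1 and 2.* Given $\mathcal F_{t-1}$, $J_D$, and the current features and side information, the probability of the observed choice is $\bar L_t(D)/\bar L_{t-1}(D)$. Hence $L_t(D)/\bar L_t(D)$ is a nonnegative martingale with mean one in the filtration $\mathcal F_t\vee\sigma(J_D)$. The same holds for any replacement of $p_D$ allowed in the lemma. Ville's maximal inequality gives the first statement.

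Similarly, $1/q_t(l\mid D)=n\bar L_t(D)/\bar L_t(D\cup\{l\})$ is a nonnegative martingale in the filtration $\mathcal F_t\vee\sigma(J_{D\cup\{l\}})$. Its value at the stopping time $\sigma_{D,l}$ is at most $1/\eta$. Applying Ville's inequality from that time gives the second statement.

*Statement 3.* Condition on $J_D$. Let $\mathbb P_0$ be the law of the observations when the same policy is run but choices are drawn from $p_D(\cdot\mid A_t,\omega_t,\xi_{t,J_D})$. For a tuple $j$ with $j_D=J_D$, the density of $\mathbb P(\cdot\mid J=j)$ with respect to $\mathbb P_0$ on $\mathcal F_t$ is
$$\Lambda_t(j)=\frac{\prod_{u\le t}p(c_u\mid A_u,\xi_{u,j})}{L_t(D)}.$$
Let $\sigma_D(j)$ be the value of $\sigma_D$ when $J=j$. Writing $\operatorname{avg}$ for the average over these tuples, define
$$\bar Z_t=\operatorname{avg}_j\Lambda_t(j)=\frac{\bar L_t(D)}{L_t(D)},\qquad Z_t=\operatorname{avg}_j\Lambda_t(j)\mathbb 1(\sigma_D(j)\ge t).$$
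Let $\vartheta$ be the first time at which $\bar Z_t\ge R$. The probability to be bounded equals $\mathbb E_0[Z_\vartheta\mathbb 1(\vartheta\le T)]$. Since $\bar Z$ is a $\mathbb P_0$-martingale with mean one, $\mathbb P_0(\vartheta\le T)\le1/R$.

At time $t$, put $w_j=n^{|D|-s}\Lambda_{t-1}(j)\mathbb 1(\sigma_D(j)\ge t)$ and
$$Y_t=\sum_jw_j\left(\frac{p(c_t\mid A_t,\xi_{t,j})}{p_D(c_t\mid A_t,\omega_t,\xi_{t,J_D})}-1\right).$$
The $Y_t$ are martingale differences under $\mathbb P_0$, and $Z_t=\sum_jw_j+Y_t\le Z_{t-1}+Y_t$. Thus $Z_t\le1+\sum_{u\le t}Y_u$ and $\mathbb E_0Z_t\le1$.

The weights sum to at most $Z_{t-1}$. As in §EC.1, each of their marginals outside $D$ is at most $\eta\bar Z_{t-1}$, which is at most $\eta R$ on $\{\vartheta\ge t\}$. Define $g_c=(p(c)-p_D(c))/\sqrt{p_D(c)}$ for $c\in A\cup\{0\}$, and $g_c=0$ otherwise. Since $p(c)^2\le p(c)$, we have $\sum_c\|g_c\|^2\le|\mathcal A|(K+1)$. On $\{\vartheta\ge t\}$, Lemma EC.1 gives
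$$\mathbb E_0[Y_t^2\mid\mathcal F_{t-1}]=\sum_c\mathbb E_0\Big[\Big(\sum_jw_jg_c(A_t,\omega_t,\xi_{t,j})\Big)^2\,\Big|\,\mathcal F_{t-1}\Big]\le s\eta R\,Z_{t-1}|\mathcal A|(K+1).$$
Consequently, $\mathbb E_0(\sum_{t\le T\wedge\vartheta}Y_t)^2\le s\eta RT|\mathcal A|(K+1)$. By the Cauchy–Schwarz inequality,
$$\mathbb E_0[Z_\vartheta\mathbb 1(\vartheta\le T)]\le\frac1R+\sqrt{\frac1R}\sqrt{s\eta RT|\mathcal A|(K+1)}.\qquad\square$$

## EC.3. Proof of Theorem 1

Take $\eta=T^{-3}$, $R=T$, and $D_0=\emptyset$. To construct $D_t$, start from $D=D_{t-1}$ and repeatedly add the smallest $l\notin D$ with $\sigma_{D,l}\le t$, until no such $l$ remains. Then $\sigma_{D_t}>t$. This also holds at $t=0$, because $1/n<\eta$.

*Statement 1.* On $\{D_{t-1}=D\}$, let $\mu_t$ be the conditional law of $A_t$ given $\mathcal G_{t-1}$, $\omega_t$, and $\zeta_{t,D}$. Put $g_D(A,\omega,\zeta_D)=\mathbb E[g(A,\omega,\zeta)\mid\omega,\zeta_D]$. On this event,
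$$\mathbb E[g_D(A_t,\omega_t,\zeta_{t,D})\mid\mathcal G_{t-1}]=\mathbb E_{\mu_t}g_D=\mathbb E_{\mu_t}g.$$
The event is contained in $\{\sigma_D\ge t\}$, and $\|g-g_D\|\le\|g\|$. Applying Lemma 1 to $g-g_D$ and summing over the $2^s$ sets $D$ proves the statement.

*Statement 2.* With probability at least $1-C/T$, none of the events in Lemma 2 occurs for any $D$ and $l$. Assume this is so. Each step from $D$ to $D\cup\{l\}$ in the construction up to time $t$ then satisfies $q_t(l\mid D)\ge\eta/R$. Multiplying Eq. (2) over these steps gives
$$\bar L_t(D_t)\ge n^{|D_t|}(\eta/R)^s\bar L_t(\emptyset).$$
Keeping only the tuples with $j_V=J_V$, and then using the first statement of Lemma 2, gives
$$\bar L_t(\emptyset)\ge n^{-|V|}\bar L_t(V)\ge n^{-|V|}L_t(V)/R.$$
Since $t<\sigma_{D_t}$, the third statement of Lemma 2 gives $L_t(D_t)\ge\bar L_t(D_t)/R$. Combining the three inequalities yields $L_t(D_t)\ge n^{|D_t|-|V|}T^{-4s-2}L_t(V)$. $\square$

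## EC.4. Proof of Theorem 2

**Lower bound.** The worst-case regret is at least the average regret under the prior of §4.1. For large $d$ we have $n>T^3$, so Theorem 1 applies. Its first statement shows that the average regret is at least $\mathbb E\sum_t\Delta(\mu_t)-o(1)$.

Let $g^V(A,\omega,\zeta)=\sum_cp(c\mid A,\zeta)\log p_V(c\mid A,\omega,\zeta_V)$. The increment of $\log L_t(V)$ has conditional mean $\mathbb E[g^V(A_t,\omega_t,\zeta_t)\mid\mathcal G_{t-1}]$. By Eq. (1), both its conditional second moment and $\|g^V\|^2$ are at most $|\mathcal A|(K+1)$. Doob's inequality and the first statement of Theorem 1 give
$$\mathbb E\max_{t\le T}\Big|\log L_t(V)-\sum_{u\le t}\mathbb E_{\mu_u}g^V\Big|=\mathcal O(\sqrt T)=o(\log d).$$
Fix $\epsilon\in(0,1)$. By the second statement of Theorem 1, with probability $1-o(1)$,
$$\sum_{u\le t}I_{\mu_u}(D_t,V)\ge(1-\epsilon)|D_t\setminus V|\log d\quad\text{for all }t\le T\text{ and }V\subseteq D_t.\tag{EC.1}$$

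On this event, group the times $t=1,\dots,T$ by the value of $D_{t-1}$. For group $k$, let $E_k$ be that value, $T_k$ the number of times, and $\nu_k$ the average of the rules $\mu_t$. Set $\tau_k=T_k/((1-\epsilon)\log d)$. For large $d$, these durations sum to at least $\tau$.

Both $\Delta(\mu)$ and $I_\mu$ are linear in $\mu$. Applying (EC.1) just before each group starts shows that this plan is feasible in Eq. (3). Hence $\sum_t\Delta(\mu_t)\ge(1-\epsilon)\Gamma(\tau)\log d$ with probability $1-o(1)$. All estimates are uniform over policies, and letting $\epsilon\downarrow0$ proves the lower bound.

**Upper bound.** If a column is almost surely determined by $\omega$, then the utilities are known and both sides of the theorem are zero. Otherwise, some product, say product 1, has a feature that is not determined by $\omega$.

We first construct a statistic that distinguishes unequal coefficients. Let $Y_l=\zeta_{l,1}$, $y=\sum_lb_lY_l$, and $\phi(y)=e^y/(1+e^y)$. Put $\psi_l=\mathbb E[\arctan(Y_l)\phi(y)]$. Exchanging $Y_l$ and $Y_k$ shows that, if $b_l>b_k$, then
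$$2(\psi_l-\psi_k)=\mathbb E\Big[(\arctan Y_l-\arctan Y_k)\big(\phi(y)-\phi(y-(b_l-b_k)(Y_l-Y_k))\big)\Big]>0.$$
Fix $\chi>0$ smaller than half of every nonzero gap $|\psi_l-\psi_k|$.

*The policy.* Fix a feasible plan and $\epsilon>0$. Offer $\{1\}$ to the first $\lceil\sqrt{\log d}\rceil$ users, and let $\hat\psi_j$ be the average of $\arctan(x_{t,1,j})\mathbb 1(c_t=1)$ over these users. Phase $k$ then lasts $\lceil(1+\epsilon)\tau_k\log d\rceil$ users.

At the start of phase $k\ge2$, extend the current tuple $(j_l)_{l\in E_{k-1}}$ to a tuple $(j_l)_{l\in E_k}$ of distinct columns that passes two tests:

(a) $|\hat\psi_{j_l}-\psi_l|\le\chi$ for all $l\in E_k$.

(b) For every $V\subsetneq E_k$, with the product taken over all users in earlier phases,
$$\prod_t\frac{p_{E_k}(c_t\mid A_t,\omega_t,\xi_{t,j_{E_k}})}{p_V(c_t\mid A_t,\omega_t,\xi_{t,j_V})}\ge d^{(1+\epsilon/2)|E_k\setminus V|}.$$

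During phase $k$, follow $\nu_k$ with these columns. If no extension passes, offer a fixed assortment from then on. For large $d$ the phases cover at least $T$ users, so it suffices to bound the regret over all phases.

*Ideal runs.* Call a bijection from $[s]$ to the significant columns *correct* if it sends each $l$ to a column with coefficient $b_l$. For each of the at most $s!$ correct bijections, consider the ideal run that follows the plan with those columns. Couple these runs and the actual run through the same users and random numbers.

By the law of large numbers and the feasibility of the plan, the following hold in all ideal runs with probability $1-o(1)$:

- Every significant column has $\hat\psi_j$ within $\chi$ of its mean.
- The run's own tuple passes test (b) in every phase.
- The sum of single-period regrets is at most $\big((1+\epsilon)\sum_k\tau_k\Delta(\nu_k)+\epsilon\big)\log d$.

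Next, consider a tuple that has significant columns exactly in the positions $V\subsetneq E_k$. Given the side information, its other columns are independent of the ideal run. The product in test (b) for this $V$ therefore has conditional mean one. By Markov's inequality, the tuple passes with probability at most $d^{-(1+\epsilon/2)|E_k\setminus V|}$. There are at most $s^sd^{|E_k\setminus V|}$ such tuples. Thus, with probability $1-o(1)$, no tuple containing an insignificant column passes in any ideal run.

*The actual run.* Assume all these events hold. Suppose that the actual run and its tuple agree with some ideal run before phase $k$. That ideal run supplies an extension that passes both tests. Moreover, any passing extension consists of significant columns by test (b), with the right coefficients by test (a). It therefore extends to a correct bijection whose ideal run has the same past.

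By induction, the actual run is one of the ideal runs. The complementary event contributes $o(\log d)$ to the expected regret. Letting $\epsilon\downarrow0$ and optimizing over plans completes the proof. $\square$

## EC.5. Proof of Corollary 1

A plan with one phase costs at least $\tau\Delta_0$, and this value is attained. Any other plan satisfies $\tau_1I_{\nu_1}(E_2,\emptyset)\ge|E_2|\ge1$. Since $\nu_1$ is blind, $I_{\nu_1}(E_2,\emptyset)$ is the mutual information $I(\zeta_{E_2};c\mid A,\omega)$, which is at most $\log(K+1)$. This proves the first claim.

Now let the coefficients be equal. For a blind rule $\nu$, put $f(k)=I(\zeta_1,\dots,\zeta_k;c\mid A,\omega)$, so that $I_\nu(D,V)=f(|D|)-f(|V|)$. By symmetry and conditional independence,
$$f(k+1)-f(k)=I(\zeta_s;\,c,\zeta_1,\dots,\zeta_k\mid A,\omega),\qquad0\le k<s.$$
These increments are nondecreasing, so $f(k)\le kf(s)/s$.

A plan with at least two phases and first rule $\nu$ must therefore have $\tau_1f(s)\ge s$. It costs at least $s\Delta(\nu)/I(\nu)$. Conversely, take $\tau_1=s/f(s)$, $E_2=[s]$, $\tau_2=\tau$, and the reward-maximizing rule in the second phase. This plan is feasible because $f(s)-f(k)\ge(s-k)f(s)/s$, and it has exactly that cost. $\square$

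## EC.6. Proof of Theorem 3

In this section, $C$ and $c_0$ are positive constants that depend only on $N,K,B$. All $o(\cdot)$ terms are uniform in $\beta$ and in the policy. We may assume $\ell\ge2$. Put
$$v=\frac{K^2}{(K+1)^2},\qquad\gamma=\frac{Ke_{N,K}}{(K+1)^2},\qquad\lambda^2=\frac{2\ell}{v}.$$
The claimed value is $\gamma\lambda\sqrt{sT}$.

With unit rewards and utilities $y$, the reward $\mathcal R(A)=1-(1+\sum_{i\in A}e^{y_i})^{-1}$ increases with $A$. Its second derivatives in $y$ are bounded, so for $|A|=K$,
$$\Big|\mathcal R(A)-\frac K{K+1}-\frac1{(K+1)^2}\sum_{i\in A}y_i\Big|\le C\|y\|^2.\tag{EC.2}$$
The choice probabilities $p_i$ are Lipschitz in $y$, so for every $A\in\mathcal A$,
$$\Big|\sum_{i\in A}p_i(1-p_i)-\frac{|A|^2}{(|A|+1)^2}\Big|\le C\|y\|.\tag{EC.3}$$

### EC.6.1. Lower Bound

Fix $\epsilon\in(0,1)$. Use the prior of §4.1 with $b_l=\delta$ for all $l$, where $\delta^2=(1-\epsilon)\lambda^2/T$. Then $\|\beta\|=\delta\sqrt s\to0$, so the prior is eventually supported on $\Theta(s,B)$.

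Let $\bar\beta_t=\mathbb E[\beta\mid\mathcal F_t]$. Complete $A_t$ by a fixed rule to a set $A_t^+$ of $K$ products, which can only raise its reward. Then
$$\mathbb E\sum_{i\in A_t^+}x_{t,i}^\top\beta=\mathbb E\sum_{i\in A_t^+}x_{t,i}^\top\bar\beta_{t-1}\le Ke_{N,K}\,\mathbb E\|\bar\beta_{t-1}\|.$$
By (EC.2), the average regret is at least
$$\gamma\sum_{t\le T}\big(\delta\sqrt s-\mathbb E\|\bar\beta_{t-1}\|\big)-CTs\delta^2.\tag{EC.4}$$

Take $\eta=1/\ell$. Conditioning on $J_{[s]\setminus\{l\}}$ can only increase the second moments of the posterior probabilities of $J_l$. Therefore, for $t\le T$,
$$\mathbb E\|\bar\beta_t\|^2\le\delta^2\sum_l\mathbb E\,q_t(l\mid[s]\setminus\{l\})\le\delta^2\sum_l\big(\eta+\mathbb P(\sigma_{[s]\setminus\{l\}}\le T)\big).\tag{EC.5}$$
It remains to show that the last probabilities vanish uniformly in $l$.

Fix $l$ and let $D=[s]\setminus\{l\}$. Let $p^u$ be the MNL model with $b_l$ replaced by $u$, and put $X_t=\log\big(p^\delta(c_t\mid A_t,\zeta_t)/p^0(c_t\mid A_t,\zeta_t)\big)$. Apply the first statement of Lemma 2 to the model $p^0$ with $R=\ell$. By Eq. (2), outside an event of probability $1/\ell$,
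$$\sigma_D\le T\quad\Longrightarrow\quad\sum_{t\le T\wedge\sigma_D}X_t\ge\log(n/\ell^2)=(1-o(1))\ell.\tag{EC.6}$$

The conditional mean of $X_t$ is $\mathbb E[g(A_t,\zeta_t)\mid\mathcal G_{t-1}]$, where
$$g(A,\zeta)=\mathrm{KL}(p^\delta\|p^0)=\int_0^\delta u\operatorname{Var}_{c\sim p^u}(\zeta_{l,c})\,du,\qquad\zeta_{l,0}=0.$$
The variance is at most $\|\zeta_l\|_\infty^2$, and its derivative in $u$ is at most $2\|\zeta_l\|_\infty^3$ in absolute value. Thus $\|g\|\le C\delta^2$, and
$$g_D:=\mathbb E[g\mid\zeta_D]\le\frac{\delta^2}2\sum_{i\in A}p_i^0(1-p_i^0)+C\delta^3.$$
By (EC.3), $\mathbb E\max_Ag_D\le\frac12\delta^2(v+o(1))$. So $g_D$ contributes at most $(1-\epsilon+o(1))\ell$ to the sum of the conditional means in (EC.6).

By Lemma 1 with $s-|D|=1$, the contribution of $g-g_D$ has expected absolute value at most $CT\delta^2\sqrt\eta=\mathcal O(\sqrt\ell)$. Finally, $|X_t|\le2\delta\|\zeta_{t,l}\|_\infty$, so the martingale part of the sum has variance $\mathcal O(T\delta^2)=\mathcal O(\ell)$.

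Markov's and Chebyshev's inequalities now give $\mathbb P(\sigma_D\le T)=o(1)$. By (EC.4) and (EC.5), the average regret is at least $(1-o(1))\sqrt{1-\epsilon}\,\gamma\lambda\sqrt{sT}$. Letting $\epsilon\downarrow0$ proves the lower bound. $\square$

### EC.6.2. Upper Bound

Fix $\beta\in\Theta(s,B)$ with support $S^*$. The regret is zero if $\beta=0$, so assume otherwise. Let $t_0$ be the time at which the weights are stored, with $t_0=T$ if this never happens. Put $u_t=0$ for $t\le t_0$, and $u_t=\theta_{S_{t-1}}/\|\theta_{S_{t-1}}\|$ for $t>t_0$. Define $z_t=\|\beta\|-u_t^\top\beta$.

**Step 1: Single-period regret.** We claim that the expected regret at time $t$, given $\mathcal F_{t-1}$, is at most
$$\min\{Cz_t,\ \gamma z_t+C\|\beta\|^2\}.\tag{EC.7}$$
Write $a=\|\beta\|$ and $\varrho=u_t^\top\beta/a$. The offered utilities are distributed as $a(\varrho Z_{(k)}+\sqrt{1-\varrho^2}Z_k')$ for $k\le K$, where the $Z_k'$ are further independent standard normal variables. The optimal assortment corresponds to $\varrho=1$. The second bound thus follows from (EC.2).

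For the first bound, the reward gap is at most the gap in $\sum_{i\in A}e^{y_i}$. The latter has expectation $H(1)-H(\varrho)$, where
$$H(\varrho)=\sum_{k\le K}\mathbb E\exp\big(a\varrho Z_{(k)}+a^2(1-\varrho^2)/2\big).$$
Since $|H'|\le Ca$ on $[-1,1]$, the claim follows.

**Step 2: Selection times.** For $j\in S^*$, let $t_j$ be the smaller of $T$ and the time at which $j$ is selected. Put $m_j=\mathbb Et_j$. For $t\le t_j$, the assortment does not depend on $\xi_{t,j}$. Gaussian integration by parts then gives
$$\mathbb E[U_{t,j}-U_{t-1,j}\mid\mathcal F_{t-1}]=\beta_j\,\mathbb E\Big[\sum_{i\in A_t}p_i(1-p_i)\,\Big|\,\mathcal F_{t-1}\Big].\tag{EC.8}$$
The last expectation is at least $\underline v=\mathbb E\min_{|A|=K}\sum_{i\in A}p_i(1-p_i)$. By (EC.3) and $\|\beta\|\le B$, we have $\underline v\ge\max\{c_0,v-C\|\beta\|\}$.

The increment of $G_t$ equals $(K^2+K-1)/(K+1)^2$ after a purchase and $K/(K+1)^2$ otherwise. It is at most one, and its conditional mean is at most $\bar v=v+C\|\beta\|$. In particular, $|U_{t,j}-U_{t-1,j}|\le\|\xi_{t,j}\|$. The largest of these increments therefore has expectation at most $\sqrt{NT}\le Ch$.

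At time $t_j-1$, the score is still below the selection threshold. Optional stopping and Jensen's inequality give $\underline v|\beta_j|m_j\le\sqrt{2\ell\bar vm_j}+Ch$. Solving this inequality and using $m_j\le T$, we obtain
$$m_j\le(1+C\|\beta\|)\min\{T,\lambda^2/\beta_j^2\}+Ch/|\beta_j|.\tag{EC.9}$$

**Step 3: The cost of unselected features.** Number the significant columns so that $|\beta_1|\ge|\beta_2|\ge\cdots$, and put $\alpha_j=\|\beta_{[j]}\|-\|\beta_{[j-1]}\|$. Concavity of the square root gives $\|\beta\|-\|\beta_S\|\le\sum_{j\in S^*\setminus S}\alpha_j$ for every $S$.

Since $\alpha_j=\beta_j^2/(\|\beta_{[j]}\|+\|\beta_{[j-1]}\|)$, we also have
$$\alpha_j\le|\beta_j|(\sqrt j-\sqrt{j-1}),\qquad\alpha_j\le\frac{\beta_j^2}{\|\beta\|}\sqrt{\frac sj}.$$
Together with $\min\{T,\lambda^2/\beta_j^2\}\le\lambda\sqrt T/|\beta_j|$, these bounds imply
$$\Phi:=\sum_{j\in S^*}\alpha_j\min\{T,\lambda^2/\beta_j^2\}\le\min\Big\{\lambda\sqrt{sT},\ \frac{2s\lambda^2}{\|\beta\|}\Big\}.\tag{EC.10}$$
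By (EC.9) and (EC.10),
$$\mathbb E\sum_{t\le T}\big(\|\beta\|-\|\beta_{S_{t-1}}\|\big)\le\sum_{j\in S^*}\alpha_jm_j\le\Phi+Cs\ell+Ch\sqrt s.\tag{EC.11}$$

**Step 4: The cost of waiting until $t_0$.** While $\{1,\dots,K\}$ is offered, (EC.8) holds for every column with a common factor $v_\beta\ge c_0$. Thus $M_t=U_{t\wedge t_0}-(t\wedge t_0)v_\beta\beta$ is a martingale, and
$$\mathbb E\|M_{T,S^*}\|^2\le sN\,\mathbb Et_0.\tag{EC.12}$$
The storage condition fails at time $t_0-1$, and $S_0=\emptyset$. Hence
$$v_\beta\sum_{t\le t_0}\|\beta_{S_{t-1}}\|\le v_\beta(t_0-1)\|\beta_{S_{t_0-1}}\|\le h\sqrt s+\max_{t\le T}\|M_{t,S^*}\|.$$
By Doob's inequality, the right side has expectation at most $Ch\sqrt s$. Adding (EC.11) gives
$$\|\beta\|\,\mathbb Et_0+\mathbb E\sum_{t>t_0}\big(\|\beta\|-\|\beta_{S_{t-1}}\|\big)\le\Psi:=\Phi+Cs\ell+Ch\sqrt s.\tag{EC.13}$$

**Step 5: Insignificant columns.** Fix $j\notin S^*$. Run a copy of the algorithm with column $j$ removed, using the same parameters, users, and random numbers. Let $t_0^{(j)}$ be its storage time. The two runs agree until $j$ is selected. They also agree through time $t_0$, and $t_0\le t_0^{(j)}$, because removing a column can only reduce the norm in the storage condition. The bound (EC.13) applies to the copy as well.

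Column $j$ is independent of the copy. Conditionally on the copy, the score of column $j$ computed along it can be represented as a standard Brownian motion $W$ sampled at the copy's values $G_t\le t$. Therefore $M_{T,j}^2\le\max_{z\le t_0^{(j)}}W(z)^2$, and $j\in S_T$ implies the event
$$\mathcal E=\{|W(z)|\ge\sqrt{2\ell z}+h\text{ for some }z\le T\}.$$

Divide $[0,T]$ into $\lceil8\sqrt\ell\rceil$ equal intervals. On each interval, $\sqrt{2\ell z}$ varies by at most $h/2$. The reflection principle at the right endpoints gives
$$\mathbb P(\mathcal E)\le C\sqrt\ell\,\exp(-\ell-\ell^{3/4}/2).$$
Since $d=se^\ell$, the expected number of insignificant columns selected is $o(s)$. This conclusion also holds when $\beta=0$.

Next, the $L^\ell$ norm of $\max_{z\le t}W(z)^2$ is at most $C\ell t$. Hölder's inequality with exponents $\ell$ and $\ell/(\ell-1)$, applied conditionally on the copy, gives
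$$\mathbb E[M_{T,j}^2\mathbb 1(j\in S_T)]\le C\ell^{3/2}e^{-\ell-\ell^{3/4}/2}\,\mathbb Et_0^{(j)}\le Ce^{-\ell}\,\Psi/\|\beta\|.$$
Summing over $j\notin S^*$ and using (EC.12) and (EC.13), we obtain
$$\mathbb E\|M_{T,S_T}\|^2\le Cs\Psi/\|\beta\|.\tag{EC.14}$$

**Step 6: The cost of inaccurate weights.** Let $t>t_0$ and $S=S_{t-1}$. Then $\theta_S=t_0v_\beta\beta_S+M_{T,S}$ and $\|\theta_S\|\ge h\sqrt s$. Any two nonzero vectors satisfy $\big\|y/\|y\|-y'/\|y'\|\big\|\le2\|y-y'\|/\|y\|$. Hence, if $\beta_S\ne0$,
$$\|\beta_S\|-u_t^\top\beta=\frac{\|\beta_S\|}2\Big\|u_t-\frac{\beta_S}{\|\beta_S\|}\Big\|^2\le\frac{2\|\beta\|\,\|M_{T,S_T}\|^2}{sh^2}.$$
If $\beta_S=0$, the left side is zero and the bound still holds. By (EC.14), the expected sum of these terms is at most $CT\Psi/h^2=C\Psi/\sqrt\ell$. Combining this with (EC.13) and (EC.10) gives
$$\mathbb E\sum_{t\le T}z_t\le(1+C\ell^{-1/2})\Psi=\Phi+o(\sqrt{sT\ell}).$$

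Finally, we distinguish two cases. If $\|\beta\|\le(s\ell/T)^{1/3}$, then $T\|\beta\|^2=o(\sqrt{sT\ell})$. The second bound in (EC.7) and the first bound in (EC.10) give
$$\mathrm{Regret}(T)\le\gamma\lambda\sqrt{sT}+o(\sqrt{sT\ell}).$$
If $\|\beta\|>(s\ell/T)^{1/3}$, then the second bound in (EC.10) gives $\Phi=o(\sqrt{sT\ell})$. The first bound in (EC.7) then gives $\mathrm{Regret}(T)=o(\sqrt{sT\ell})$. This proves the upper bound. $\square$
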